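\documentclass[leqno,12pt]{article}
\usepackage{latexsym,amsmath,amssymb,cite}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\finpf}{\hfill$\Box$\par\bigskip}
\newcommand{\R}{{\bf R}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\poly}{{\rm poly}(n)}
\newcommand{\tto}{\rightrightarrows}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}

\begin{document}
\title{Singly exponential skeletons for bounded\\ semi-algebraic conservative fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semi-algebraic conservative fields, which model nonsmooth automatic differentiation, differ from Clarke subdifferentials by normals to the strata of a Whitney stratification. The published bounds on such stratifications are doubly exponential in the dimension $n$. For bounded semi-algebraic fields we show that singly exponential size suffices once strata are allowed to cross. This holds even for a global Lipschitz form of the description, with constants that are singly exponential and independent of the coefficients. We deduce a chain rule for perturbed gradients, with H\"older exponent of the optimal order $1/n$, and explicit rates for deterministic and stochastic subgradient methods using such fields.
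\end{abstract}

\section{Introduction}
A training algorithm calls automatic differentiation at points separated by steps of positive length, so what matters is how the output varies at that resolution. Consider the objective
\[
f(s,t) ~=~ s + \sqrt{t^2+\epsilon^2} \qquad (s,t \in \R).
\]
When $\epsilon=0$, the line $t=0$ is a kink, and subgradient iterates zigzag across it while drifting along it. When $\epsilon>0$ the kink disappears, but if $\epsilon$ is far below the step size then the iterates behave in much the same way. A description of gradients that is to be useful whatever the coefficients must find this line in both cases.

The qualitative picture is well understood. Bolte and Pauwels \cite{BP} model automatic differentiation of a locally Lipschitz function $f \colon \R^n \to \R$ by a {\em conservative field} $G$, a set-valued gradient obeying the chain rule along curves. Building on the projection formulas of \cite{BDLS,BP}, Lewis and Tian \cite{LT} characterized conservative fields, for semi-algebraic data, through the inclusion
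\[
G(y) ~\subset~ \partial f(y) + N_\M(y).
\]
Here $\partial f$ is the Clarke subdifferential, and $N_\M(y)$ is the normal space to the stratum $\M$ containing $y$ in some Whitney stratification. Formulas of this kind underlie the convergence of the stochastic subgradient method \cite{DDKL}.

Finer analysis needs information at points $z$ that are merely near a stratum. Local estimates follow from Verdier's condition \cite{BHS,DDJ}. Lai and Song \cite{LS} brought in the Lipschitz stratifications of Mostowski and Parusi\'nski \cite{Mos,Par}, and from these Chzhen and Schechtman \cite{CS} obtained, on compact sets, the global estimate
\begin{equation} \label{intro}
G(z) ~\subset~ \partial f(y) + N_\M(y) + \frac{CL}{r}|z-y|\,B.
\end{equation}
Here $L$ bounds $G$, the set $B$ is the closed unit ball, and $r$ is the distance, capped at one, from $y$ to the strata of lower dimension. They deduce convergence rates, but bound neither $C$ nor the number of strata. Lipschitz stratifications exist uniformly in families \cite{NV,HY}, though we know of no explicit estimates for them. Even for Whitney stratifications, the published bounds are doubly exponential in $n$ \cite{Ran,GM}. Is the structure of a conservative field really so complicated?

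We show that it is not. Suppose that $G$ is bounded and that its graph is described by $D$ polynomials of degree at most $D$. We construct nested closed sets $X_k$, of dimension at most $k$, such that away from $X_{k-1}$ the set $X_k$ consists of $k$-dimensional manifolds satisfying (\ref{intro}). The complexity of these sets, the work needed to compute them, and the constant $C$ are all at most $D^{\poly}$, regardless of the coefficients. The price is that manifolds of the same dimension may cross, and no Whitney condition between them is asserted. We therefore speak of a {\em skeleton} rather than a stratification.

Crossings do no harm in our applications. For the same class of fields, we prove that every continuous curve has an inscribed polygon along which the chain rule survives, with relative error of order $\eta^{1/(2n)}$, when $G$ is evaluated up to distance $\eta$ from the curve. An exponent of order $1/n$ is unavoidable in this statement. Rates for subgradient methods, with or without noise, follow in a few lines. Our estimates also yield, for true stratifications but with no bound on their size, a form of (\ref{intro}) conjectured in \cite{CS}.

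Several ingredients are borrowed. Bounding derivatives by cutting where higher derivatives change sign is the device of Yomdin and Gromov \cite{Yom,Gro}. The slow multiplicative variation of semi-algebraic functions also drives constructions of Lipschitz stratifications \cite{Par,NV}. Replacing singular sets by nearby smooth ones and passing to a limit is standard in real algebraic geometry \cite{BPR,Bro}. Finally, the nested scales in Section~\ref{sec-chain} are inspired by the selection of strata in \cite{LS,CS}.

\section{Describing conservative fields by skeletons}
Throughout, ``smooth'' means $C^1$, the open ball with center $x$ and radius $r$ is $B_r(x)$, and the sign of a number is $-$, $0$ or $+$. For a smooth manifold $\M \subset \R^n$, we write $T_\M$ and $N_\M$ for the tangent and normal spaces, and $\nabla_\M f$ for the Riemannian gradient. We use the following notion from \cite{BP}.

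\begin{defn}
{\rm
Let $f \colon \R^n \to \R$ be locally Lipschitz. A locally bounded mapping $G \colon \R^n \tto \R^n$ with closed graph and nonempty values is a {\em conservative field} for $f$ if, along each absolutely continuous curve $x(\cdot)$ and for almost every $t$, every $g \in G(x(t))$ satisfies $(f \circ x)'(t) = \ip{g}{\dot x(t)}$.
}
\end{defn}

We say that $G$ is {\em bounded by} $L>0$ if all its values lie in $LB$. For a conservative field, the chain rule along segments then shows that $f$ is $L$-Lipschitz.

A set has {\em complexity at most} $D$, where $D \ge 2$, if membership in it is determined by the signs of at most $D$ real polynomials of degree at most $D$. A {\em description} lists these polynomials and the sign patterns that occur on the set. The complexity of a mapping is that of its graph. The symbol $\poly$ stands for a polynomial in $n$ with absolute coefficients, which may change from line to line.

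\begin{defn} \label{skeleton}
{\rm
Let $G$ be bounded by $L$. A {\em skeleton} for the pair $(f,G)$, with constant $C \ge 2$, is a chain of closed sets
\[
\emptyset = X_{-1} \subset X_0 \subset X_1 \subset \cdots \subset X_n = \R^n,
\]
each of complexity at most $C$, with the following property for $0 \le k \le n$. Whenever a ball $B_r(x)$ misses $X_{k-1}$, the set $X_k \cap B_{r/(8n)}(x)$ is covered by at most $C$ smooth $k$-dimensional manifolds $\M \subset X_k$, called {\em sheets}. On each sheet $f$ is smooth, and all points $y,y' \in \M$ and $z \in \R^n$ satisfy
\begin{gather}
G(z) ~\subset~ \nabla_\M f(y) + N_\M(y) + \frac{CL}{r}|z-y|\,B, \label{S1} \\
\dist\big(y'-y,\,T_\M(y)\big) ~\le~ \frac{C}{r}|y'-y|^2, \label{S2} \\
\big| f(y')-f(y)-\ip{\nabla_\M f(y)}{y'-y} \big| ~\le~ \frac{CL}{r}|y'-y|^2. \label{S3}
\end{gather}
}
\end{defn}

Countably many sheets of dimension at most $k$ cover $X_k$, so $\dim X_k \le k$. Moreover, $X_0$ has at most $C$ points. Here is the main result.

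\begin{thm}[Singly exponential skeletons] \label{main}
Let $f \colon \R^n \to \R$ be locally Lipschitz. Let $G \colon \R^n \tto \R^n$ be bounded by $L$, with closed graph, nonempty values, and complexity at most $D$. Then $G$ is a conservative field for $f$ if and only if $(f,G)$ has a skeleton. In that case there is a skeleton with constant $D^{\poly}$, whose sets can be computed from a description of $G$ in $D^{\poly}$ arithmetic operations and comparisons.
\end{thm}

For a conservative field we have $\partial f \subset \conv G$ \cite[Corollary 1]{BP}, so (\ref{S1}) implies $\nabla_\M f(y)+N_\M(y) = \partial f(y)+N_\M(y)$, and we recover (\ref{intro}). The function $f$ itself need not be semi-algebraic. Exponential growth cannot be avoided: the subdifferential of $\sum_i \max\{|x_i|,1\}$ has complexity $O(n)$, but it has nonempty interior at $2^n$ points, all of which must lie in $X_0$.

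Boundedness is harmless on compact sets. If $G$ is conservative but only locally bounded, compose $f$ with the projection onto a cube. The composition rule of \cite{BP} gives a bounded conservative field that agrees with $G$ inside the cube, and its complexity is $D^{\poly}$ by quantifier elimination.

\bigskip
\noindent{\bf Proof of sufficiency\ \ }
Given a skeleton, cover $\R^n$ by countably many sheets, and let $x(\cdot)$ be absolutely continuous. For almost every $t$, both $x$ and $f \circ x$ are differentiable at $t$, and $t$ is a nonisolated point of $x^{-1}(\M)$ for one of these sheets $\M$. Then (\ref{S2}) and (\ref{S3}) give $\dot x(t) \in T_\M(x(t))$ and $(f \circ x)'(t) = \ip{\nabla_\M f(x(t))}{\dot x(t)}$. The chain rule follows from (\ref{S1}) with $z=y=x(t)$.
\finpf

The next two sections prove the rest. From now on, $G$ is a conservative field for $f$, bounded by $L$ and of complexity at most $D$.

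\section{Testing along curves}
We rely on two standard facts, in which $E \ge 2$.

\begin{description}
\item[Elimination] \cite[Theorem 14.16 and Chapter 16]{BPR}. Consider a set defined by a first-order formula with $O(n)$ variables, $O(1)$ blocks of quantifiers, and at most $E$ polynomials of degree at most $E$. This set and its connected components have complexity $E^{\poly}$, and a description of the set can be computed in $E^{\poly}$ operations.

\item[Delineation] \cite[Theorem 5.16 and Section 11.1]{BPR}. From at most $E$ polynomials $q(w,\lambda)$ of degree at most $E$, where $\lambda$ is a single variable, subresultants produce $E^{O(1)}$ polynomials in $w$, of degree $E^{O(1)}$, with the following property. If they have constant signs on a connected semi-algebraic set $S$, then the graphs of finitely many continuous functions $\xi_1 < \xi_2 < \cdots$ on $S$, and the bands that they bound, partition $S \times \R$ into sets on which every $q$ has constant sign.
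\end{description}

The first lemma detects monotonicity along a curve using polynomials that do not depend on the curve. The graph of an extended-valued function means its finite part.

\begin{lem}[Monotonicity test] \label{monotone}
Let $\psi \colon \R^l \to \R \cup \{+\infty\}$ have complexity at most $E$. There is a family $\mathcal E$ of $E^{O(1)}$ polynomials on $\R^l \times \R^l$, of degree $E^{O(1)}$, with the following property. If $w(\cdot)$ is a smooth curve on an open interval and each member of $\mathcal E$ has constant sign along $(w,\dot w)$, then $\psi \circ w$ is either identically $+\infty$, or finite, smooth and monotone.
\end{lem}

\pf
Take the polynomials describing the graph of $\psi$, together with all their derivatives in the last variable $\lambda$. For each such polynomial $q$, adjoin
\[
q^*(w,w',\lambda) ~=~ \ip{\nabla_w q(w,\lambda)}{w'}.
\]
Let $\mathcal E$ be the family in the variables $(w,w')$ given by delineation.

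The curve $(w,\dot w)$ lies in a connected semi-algebraic set $S$ on which $\mathcal E$ has constant signs. Over $S$, the graph of $\psi$ is a union of graphs and bands, so it is either empty or the graph of a single $\xi_i$. In the second case, fix a point of this graph. Some describing polynomial vanishes there without vanishing for all $\lambda$, since otherwise the graph would contain a vertical segment. One of its derivatives $q$, possibly of order zero, thus satisfies $q=0 \ne \partial_\lambda q$ at this point, and hence on the whole graph of $\xi_i$. By the implicit function theorem, the continuous function $\psi \circ w$ is smooth, with derivative $-q^*/\partial_\lambda q$ of constant sign.
\finpf

\begin{lem}[Slow variation] \label{slow}
Let $u$ be a real function of one variable, of complexity at most $E$. Every bounded open interval $J$ in its domain contains an open interval of length at least $|J|/E^{O(1)}$ on which $u$ is smooth, monotone and of constant sign, with $\sup|u| \le 2 \inf |u|$.
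\end{lem}

\pf
We shrink $J$ three times, losing a factor $E^{O(1)}$ each time. First, extend $u$ by $+\infty$ and apply Lemma~\ref{monotone} with $w(t)=t$. We may then assume that $u$ is smooth, monotone and of constant sign on $J$, and also that this sign is not zero.

The graph of $u$ has empty interior, so the product $\sum_j a_j(t)u^j$ of the nonzero describing polynomials vanishes on it. This product has degree at most $b=E^2$. Discard the coefficients $a_j$ that vanish identically. The others have at most $b(b+1)$ complex roots in total, so some subinterval, of length $l \ge |J|/(b^2+b+1)$ and midpoint $t_0$, contains none of their real parts. Second, shrink $J$ to $\{t : |t-t_0| < l/(4b)\}$. Each root $\zeta$ then satisfies $|t-t_0| \le |t_0-\zeta|/(2b)$, and factoring $a_j$ gives
\[
\tfrac12 |a_j(t_0)| ~\le~ |a_j(t)| ~\le~ 2|a_j(t_0)| \qquad (t \in J).
\]

The nonzero terms $a_j(t)u(t)^j$ sum to zero, so the two largest of their absolute values have ratio at most $b$. Hence $\log|u(t)|$ lies within $\log(4b)$ of one of the numbers
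\[
\frac{1}{i-j} \log\Big|\frac{a_j(t_0)}{a_i(t_0)}\Big| \qquad (i \ne j).
\]
The range of the continuous monotone function $\log|u|$ is therefore an interval of length $E^{O(1)}$. Third, cut this range into $E^{O(1)}$ pieces of length at most $\log 2$, and keep the longest preimage.
\finpf

All the information that we need about $G$ is carried by one function:
\[
\Psi(y,v) ~=~ \inf\big\{ \lambda \ge 0 : |\ip{g-h}{v}| \le \lambda|z-y| ~\mbox{ for all } z \in \R^n,~ g \in G(z),~ h \in G(y) \big\}.
\]
It takes values in $[0,+\infty]$, and has complexity $D^{\poly}$ by elimination. It is also lower semicontinuous. Indeed, suppose $(y_m,v_m) \to (y,v)$ and $\Psi(y_m,v_m) \le \lambda$. Any cluster point $\bar h$ of vectors $h_m \in G(y_m)$ satisfies $|\ip{g-\bar h}{v}| \le \lambda|z-y|$ whenever $g \in G(z)$. The case $z=y$ shows that we may replace $\bar h$ by any $h \in G(y)$.

Conservativity prevents $\Psi$ from being large all along a curve.

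\begin{prop} \label{curve}
If $y \colon J \to \R^n$ is a smooth curve on a bounded open interval, of complexity at most $E$, where $E \ge D$, then
\[
\inf_{t \in J} \Psi\big(y(t),\dot y(t)\big) ~\le~ E^{\poly} \frac{L}{|J|}.
\]
\end{prop}

\pf
Suppose the infimum exceeds $\lambda>0$. For each $t \in J$, maximize
\[
|\ip{g-h}{\dot y(t)}| - \lambda|z-y(t)| \quad \mbox{over}~ z \in \R^n,~ g \in G(z),~ h \in G(y(t)).
\]
Since $G$ is bounded with closed graph, the maximizers form a nonempty compact set, and by assumption the maximum is positive. Let $(z(t),g(t),h(t))$ be the lexicographically least maximizer. Setting $w=z-y$ and $e=\ip{g-h}{\dot y}$, we have $|e| > \lambda|w|$.

By elimination, the functions $w_1,\ldots,w_n$, $|w|$ and $e$ have complexity $E^{\poly}$. Applying Lemma~\ref{slow} to each in turn gives a compact interval $[a,b]$, of length at least $|J|/E^{\poly}$, on which its conclusion holds for all of them. The curve $z=y+w$ is smooth there, and the chain rule along $z$ and $y$ gives
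\[
\tfrac{d}{dt}\big( f(z)-f(y) \big) ~=~ e + \ip{g}{\dot w} \quad \mbox{almost everywhere}.
\]
Now $|f(z)-f(y)| \le L|w|$, and monotonicity of the coordinates gives $\int_a^b |\dot w| \le 2n\max|w|$. Since $e$ has constant sign,
\[
\lambda(b-a)\min|w| ~<~ \Big| \int_a^b e \Big| ~\le~ (2n+2)L\max|w| ~\le~ (4n+4)L\min|w|.
\]
Thus $\min|w|>0$ and $\lambda(b-a) < (4n+4)L$.
\finpf

\section{Constructing skeletons}
Eliminating quantifiers afresh in each dimension would raise degrees to a power $n$ times over. We instead fix, once and for all, the family $\mathcal E$ that Lemma~\ref{monotone} associates with $\Psi$. Passing down one dimension will then only multiply degrees by a fixed factor.

For $I \subset \{1,\ldots,n\}$, let $y_I$ denote the corresponding subvector of $y$. A {\em chart with modulus} $\theta$ is a smooth map $\varphi$ from an open ball in $\R^I$ to $\R^n$ such that $\varphi(u)_I=u$ and, for each $i \in I$,
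\[
|\partial_i\varphi| \le \sqrt n, \qquad \partial_i\varphi \mbox{ is $\theta$-Lipschitz}, \qquad \Psi(\varphi,\partial_i\varphi) \le \theta L.
\]
Every chart is $n$-Lipschitz, and its image is a smooth manifold.

\begin{lem} \label{sheet}
On the image $\M$ of a chart with modulus $\theta$, the function $f$ is smooth, and (\ref{S1}), (\ref{S2}), (\ref{S3}) hold with $2n^2\theta$ in place of $C/r$.
\end{lem}

\pf
Since $\Psi(\varphi,\partial_i\varphi)$ is finite, the number $a_i(u) = \ip{h}{\partial_i\varphi(u)}$ is the same for all $h \in G(\varphi(u))$. For $h' \in G(\varphi(u'))$ we have
\[
|a_i(u')-a_i(u)| ~\le~ |\ip{h'}{\partial_i\varphi(u')-\partial_i\varphi(u)}| + |\ip{h'-h}{\partial_i\varphi(u)}| ~\le~ (n+1)\theta L|u'-u|.
\]
By the chain rule along coordinate curves, the $a_i$ are the partial derivatives of $f \circ \varphi$. So $f$ is smooth on $\M$, and $\nabla_\M f(y)$ is the tangential component of every $h \in G(y)$.

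A unit tangent vector is a combination of the vectors $\partial_i\varphi$ with coefficients in $[-1,1]$, so the bound on $\Psi$ gives (\ref{S1}). For $y=\varphi(u)$ and $y'=\varphi(u')$, the tangent vector $\tau = \nabla\varphi(u)(u'-u)$ satisfies
\[
|y'-y-\tau| \le \tfrac{\sqrt n}{2}\,\theta|u'-u|^2, \qquad
|f(y')-f(y)-\ip{\nabla_\M f(y)}{\tau}| \le \tfrac{\sqrt n}{2}(n+1)\theta L|u'-u|^2.
\]
Since $|u'-u| \le |y'-y|$, inequalities (\ref{S2}) and (\ref{S3}) follow.
\finpf

A {\em system} of dimension $k$ is a list $p$ of $n-k$ polynomials on $\R^n$. Its {\em regular} zeros, those where the gradients are linearly independent, form a $k$-dimensional analytic manifold $Z(p)$, possibly empty.

Suppose $k \ge 1$. For $|I|=k$, let $\Delta_I$ be the Jacobian minor of $p$ in the variables outside $I$, with $\Delta_I=1$ when $k=n$. Where $\Delta_I \ne 0$, and for $i \in I$, let $v_i$ be the vector field in the kernel of $\nabla p$ whose $I$-part is the coordinate vector $e_i$. By Cramer's rule, its other entries have the form $\pm\Delta_{I'}/\Delta_I$. Write $\nabla_j$ for differentiation along $v_j$. The {\em tests} of $p$ are the polynomials
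\[
\Delta_I^2-\Delta_{I'}^2, \qquad
\mbox{the entries of } \Delta_I^6\,\nabla_j\nabla_j v_i, \qquad
\Delta_I^{4\deg q}\, q(x,v_i,v_i,\nabla_i v_i),
\]
for all $I,I'$, all $i,j \in I$ and all nonzero $q \in \mathcal E$. The even powers of $\Delta_I$ clear the denominators, because $v_i$, $\nabla_j v_i$ and $\nabla_j\nabla_j v_i$ have denominators $\Delta_I$, $\Delta_I^3$ and $\Delta_I^5$.

There is thus a number $A = D^{\poly}$, independent of $p$, such that a system of degree at most $d$, where $d \ge 1$, has at most $A$ tests, each of degree at most $Ad$. The tests are fixed polynomial expressions in $x$ and the derivatives of $p$. Hence the same bound holds for total degrees when $p$ depends polynomially on parameters.

\begin{lem}[Constant signs give charts] \label{chart}
Let $p$ be a system of dimension $k \ge 1$ and degree at most $d$. Suppose that $U$ is both an open subset of $Z(p)$ and a relatively closed subset of $B_r(y)$, that $y \in U$, and that every test of $p$ has constant sign on $U$. Then for some $I$ the minor $\Delta_I$ has no zero on $U$, and there is a chart $\varphi \colon B_{r/(2n)}(y_I) \to U$ with $\varphi(y_I)=y$ and modulus $(Dd)^{\poly}/r$.
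\end{lem}

\pf
By the first group of tests, one minor $\Delta_I$ has the largest absolute value throughout $U$. It has no zero there, and the entries of the fields $v_i$ lie in $[-1,1]$.

For $u \in B_{r/n}(y_I)$, the field $\sum_{i \in I}(u_i-y_i)v_i$ is tangent to $U$ and has norm at most $n|u-y_I|<r$. Up to time one, its integral curve from $y$ stays in a compact subset of $U$, so the curve exists that long. Its endpoint $\varphi(u)$ depends smoothly on $u$ and satisfies $\varphi(u)_I=u$. Therefore $\partial_i\varphi = v_i \circ \varphi$.

Let $\rho=r/(2n)$ and $u \in B_\rho(y_I)$. By the second group of tests, each entry of $\partial_i\varphi(u+te_j)$ is a convex or concave function of $t \in (-\rho,\rho)$. Its values lie in $[-1,1]$, so its derivative at zero has absolute value at most $2/\rho$. Hence $\partial_i\varphi$ is $(4n^2/r)$-Lipschitz on $B_\rho(y_I)$.

Finally, consider the curve $c(t)=\varphi(u+te_i)$ for $|t|<\rho$. By the third group of tests and Lemma~\ref{monotone}, the function $\Psi(c,\dot c)$ is monotone or identically infinite. On one of the intervals $J=(-\rho,0)$ and $J=(0,\rho)$, it is therefore everywhere at least its value at zero. The graph of $c|_J$ is open and closed in the set
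\[
\{ (t,z) : t \in J,~ p(z)=0,~ \Delta_I(z) \ne 0,~ z_I=u+te_i \},
\]
so it is a connected component, of complexity $(Dd)^{\poly}$. Proposition~\ref{curve} now gives $\Psi(\varphi(u),\partial_i\varphi(u)) \le (Dd)^{\poly}L/r$.
\finpf

The modulus in Lemma~\ref{chart} does not depend on the coefficients of $p$. We may therefore cut along smooth level sets of the tests, instead of their zero sets, and pass to the limit.

\bigskip
\noindent{\bf Proof of Theorem~\ref{main}, concluded\ \ }
Introduce parameters $\epsilon=(\epsilon_1,\ldots,\epsilon_n)$. Let $\mathcal S_n$ consist of the empty system, and let $\mathcal S_{k-1}$ consist of the systems
\[
(p,\,h-\epsilon_k) \quad \mbox{and} \quad (p,\,h+\epsilon_k), \qquad \mbox{where $p \in \mathcal S_k$ and $h$ is a test of $p$}.
\]
Each $\mathcal S_k$ has at most $(2A)^n$ members, of total degree at most $A^n$ in $(x,\epsilon)$. Let $X_k(\epsilon) \subset \R^n$ be the union of their zero sets. These sets increase with $k$.

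\medskip
{\em Choosing the parameters.}
Fix an integer $m \ge 1$ and set $\epsilon_{n+1}=\frac12$. Suppose that $\epsilon_n,\ldots,\epsilon_{k+1}$ have been chosen so that all zeros of each $p \in \mathcal S_k$ are regular. Cover each compact set $Z(p) \cap mB$ by finitely many connected open subsets $O$ of $Z(p)$, of diameter less than $1/m$. By Sard's theorem, we can choose $\epsilon_k \in (0,\epsilon_{k+1}^m)$ so that, for every $p \in \mathcal S_k$ and each of its tests $h$,
\begin{itemize}
\item both $\epsilon_k$ and $-\epsilon_k$ are regular values of $h$ on $Z(p)$;
\item $\epsilon_k$ is smaller than each of the numbers $\sup_O|h|$ that is not zero.
\end{itemize}
The first condition lets the induction continue. Denote the resulting vector by $\epsilon^{(m)}$, and write $X_k^m = X_k(\epsilon^{(m)})$.

Suppose now that $p \in \mathcal S_k$, where $k \ge 1$, and that
\begin{equation} \label{clear}
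y \in Z(p) \cap mB, \qquad r \ge 1/m, \qquad B_r(y) \cap X^m_{k-1} = \emptyset.
\end{equation}
We claim that Lemma~\ref{chart} applies to the component $U$ of $Z(p) \cap B_r(y)$ containing $y$. Indeed, $U$ contains one of the sets $O$. A test that vanishes on $O$ vanishes on $U$, by analyticity. Any other test exceeds $\epsilon_k$ in absolute value somewhere on $U$, and never equals $\pm\epsilon_k$ on $U$, so it has constant sign there.

\medskip
{\em Passing to the limit.}
By elimination, the set $\{(x,t,\epsilon) : \dist(x,X_k(\epsilon))<t\}$ has complexity $D^{\poly}$. Expand each of its describing polynomials as $\sum_\alpha c_\alpha(x,t)\epsilon^\alpha$. Our choices satisfy $\epsilon_j<\epsilon_{j+1}^m$, so along the sequence $\epsilon^{(m)}$ each monomial is negligible beside those with lexicographically smaller exponent. For fixed $(x,t)$, the sign of the polynomial is thus eventually that of its first nonzero coefficient $c_\alpha(x,t)$, or zero if there is none.

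Consequently, the truth of the inequality $\dist(x,X_k^m)<t$ is eventually constant in $m$, and its eventual value is determined by the signs of the $D^{\poly}$ polynomials $c_\alpha$. In particular, $\dist(x,X_k^m)$ converges in $[0,+\infty]$ for every $x$. Define
\[
X_k ~=~ \{ x : \dist(x,X_k^m) \to 0 \}.
\]
These sets are closed and nested, $X_n=\R^n$, and any compact set missing $X_k$ misses $X_k^m$ for all large $m$. Eliminating the quantifier ``for all $t>0$'' shows that $X_k$ has complexity $D^{\poly}$.

This description uses $O(n)$ eliminations, nested only to a bounded depth, one delineation, and arithmetic on $D^{\poly}$ polynomials of degree $D^{\poly}$ in $O(n)$ variables. It does not use the numerical values $\epsilon^{(m)}$. It can therefore be computed in $D^{\poly}$ operations.

\medskip
{\em Finding the sheets.}
By B\'ezout's bound on the number of regular zeros, $X_0^m$ has at most $(2A)^nA^{n^2}$ points. The same is then true of $X_0$, which settles the case $k=0$.

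Let $k \ge 1$, suppose that $B_r(x)$ misses $X_{k-1}$, and put $\rho=r/(8n)$. For all large $m$, every point $y \in X_k^m \cap B_\rho(x)$ satisfies (\ref{clear}) with $r/2$ in place of $r$. It therefore lies in the image of a chart with modulus $\theta=D^{\poly}/r$, defined on $B_{2\rho}(y_I)$. Restrict this chart to $B_\rho(x_I)$, a ball that still contains $y_I$. By the implicit function theorem and connectedness, the restriction is determined by $p$, $I$ and its value at $x_I$. That value is a regular solution of $p(z)=0$, $z_I=x_I$. Hence at most $(2A)^n2^nA^{n^2}$ such charts, with images in $X_k^m$, cover $X_k^m \cap B_\rho(x)$.

Pass to a subsequence along which the number of charts and their index sets are constant. By the Arzel\`a--Ascoli theorem, we may assume that the charts converge uniformly, with their first derivatives. Since $\Psi$ is lower semicontinuous, the limits are charts with modulus $\theta$, and their images lie in $X_k$. Every point of $X_k \cap B_\rho(x)$ is a limit of points of $X_k^m \cap B_\rho(x)$, so it lies in one of these images. By Lemma~\ref{sheet}, they are the required sheets.
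\finpf

If we give up control of size, the same lemmas apply to true stratifications. They then give (\ref{intro}) with $r$ measured to the frontier of the stratum itself, as conjectured in \cite[footnote 2]{CS}.

\begin{cor}[Stratified version]
For any bounded semi-algebraic conservative field $G$ for $f$, there are a constant $C$ and a semi-algebraic Whitney stratification of $\R^n$, compatible with any given finite family of semi-algebraic sets, with the following property. On each stratum $\M$ the function $f$ is smooth, and (\ref{S1}) holds whenever $y \in \M$, $z \in \R^n$ and $0<r \le \dist(y,\cl\M \setminus \M)$.
\end{cor}

\pf
The usual construction of a Whitney stratification \cite[Section 9.7]{BCR} descends through closed semi-algebraic sets $Y_k$ of dimension at most $k$. The strata are the components of $Y_k \setminus Y_{k-1}$, and at each stage we are free to enlarge $Y_{k-1}$ by a closed semi-algebraic subset of $Y_k$ of dimension less than $k$. The singular locus of the Zariski closure of $Y_k$ has dimension less than $k$ \cite[Section 3.3]{BCR}. We can therefore arrange first that each new stratum $\M$ is open in $Z(p)$ for some system $p$, and then that the tests of $p$ have constant signs on $\M$. For $k \ge 1$, apply Lemma~\ref{chart} to $U=\M \cap B_r(y)$, and then Lemma~\ref{sheet}. The case $k=0$ is trivial.
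\finpf

\section{Perturbing the chain rule} \label{sec-chain}
An algorithm evaluates $G$ near the curve that it traces, rather than at every point on it. Fix a continuous curve $x \colon [0,T] \to \R^n$ and a tolerance $\eta>0$. The {\em defect} of an interval $J=[a,b]$ is
\[
e(J) ~=~ \max\Big\{ \big| f(x(b))-f(x(a))-\ip{g}{x(b)-x(a)} \big| ~:~ g \in G\big(x(J)+\eta B\big) \Big\}.
\]
For a finite partition $\mathcal P$ of an interval, let $e(\mathcal P)$ be the sum of the defects of its members, and let $\ell(\mathcal P)$ be the length of the corresponding inscribed polygon. Trivially, $e(\mathcal P) \le 2L\ell(\mathcal P)$.

\begin{thm}[Robust chain rule] \label{robust}
Let $G$ be a conservative field for $f$, bounded by $L$ and of complexity at most $D$. For any continuous curve $x \colon [0,T] \to \R^n$ and any $0<\eta \le \delta$, there is a partition $\mathcal P$ of $[0,T]$, whose members have images of diameter at most $2\delta$, such that
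\[
e(\mathcal P) ~\le~ D^{\poly} L \Big(\frac{\eta}{\delta}\Big)^{1/(2n)} \big( \delta+\ell(\mathcal P) \big).
\]
\end{thm}

\pf
Take a skeleton with constant $C=D^{\poly}$. Put $\mu=(\delta/\eta)^{1/(2n)}$ and $s_k=\delta\mu^{-2k}$, so that $s_0=\delta$ and $s_n=\eta$. To {\em cut an interval at scale} $s$, start at its left endpoint and make a cut whenever the curve first reaches distance $s$ from its position at the previous cut. By uniform continuity this gives a finite number $N$ of pieces, and every refinement $\mathcal P$ satisfies
\begin{equation} \label{count}
Ns ~\le~ s+\ell(\mathcal P).
\end{equation}
If $\mu<16n$, it suffices to cut at scale $\delta$ and use the trivial bound. So assume $\mu \ge 16n$.

Call an interval {\em $k$-clear} if $\dist(x(t),X_{k-1}) \ge \mu s_k$ throughout it. We prove, by descending induction from $k=n$, that every $k$-clear interval has a partition $\mathcal P$, refining its cut at scale $s_k$, with
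\[
e(\mathcal P) ~\le~ \frac{C_kL}{\mu}\big(s_k+\ell(\mathcal P)\big), \qquad \mbox{where } C_{n+1}=0, \quad C_k=38C^2+(C+2)C_{k+1}.
\]
Since $[0,T]$ is $0$-clear and $C_0=D^{\poly}$, the theorem will follow.

Cut the given interval at scale $s=s_k$, and consider one piece, on which the curve starts at $x_0$. Definition~\ref{skeleton}, with $r=\mu s$, provides at most $C$ sheets covering $X_k \cap B_{2s}(x_0)$. Say that a time $t$ in the piece {\em visits} one of these sheets $\M$ if $\dist(x(t),\M) \le s/\mu$. A time that visits none satisfies $\dist(x(t),X_k) > s/\mu = \mu s_{k+1}$.

Form a {\em window} extending from the first visit of any sheet to the last visit of that same sheet. Discard this sheet, and repeat from the end of the window. We obtain at most $C$ nonoverlapping windows, possibly single points, containing all the visits. They leave at most $C+1$ gaps, whose closures are $(k+1)$-clear. When $k=n$ there are no gaps.

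Consider a window $[a,b]$ with sheet $\M$. Choose $y,y' \in \M$ within $2s/\mu$ of $x(a),x(b)$ respectively, and consider any $g \in G(z)$ with $z \in x([a,b])+\eta B$. Then $w=y'-y$ satisfies $|w| \le 3s$, and $|z-y| \le 4s$. If $P$ denotes the projection onto $T_\M(y)$, then $f(y')-f(y)-\ip{g}{w}$ equals
\[
\big( f(y')-f(y)-\ip{\nabla_\M f(y)}{w} \big) ~+~ \ip{\nabla_\M f(y)-Pg}{w} ~-~ \ip{g}{w-Pw}.
\]
By (\ref{S3}), (\ref{S1}) and (\ref{S2}), these three terms are bounded by $9$, $12$ and $9$ times $CLs/\mu$. Replacing $y,y'$ by $x(a),x(b)$ costs at most $8Ls/\mu$, so the window has defect at most $38CLs/\mu$.

Partition the gaps by the induction hypothesis. Summing over all $N$ pieces gives
\[
e(\mathcal P) ~\le~ \frac{L}{\mu}\Big( 38C^2Ns + C_{k+1}\big( (C+1)Ns+\ell(\mathcal P) \big) \Big),
\]
and (\ref{count}) completes the induction.
\finpf

\begin{exa}[The exponent has the right order] \label{sharp}
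{\rm
When $n=4m$, the exponent $1/(2n)$ cannot be replaced by one larger than $3/n$, whatever constant depending on $n$ and $D$ we allow. Given $\nu \ge 2$, let $\delta=1$, $\eta=\nu^{-n}$, and $\rho_j=\nu^{3-4j}$ for $1 \le j \le m$. Identify $\R^n$ with $({\bf C}^2)^m$, and consider the curve on $[0,1]$ with blocks
\[
w_j(t) ~=~ \rho_j \big( e^{it/\rho_j},\, e^{i\sqrt2\, t/\rho_j} \big).
\]
Its length is $\sqrt{2m}$. Let $f$ be a separable function whose derivative in each real coordinate $u$ of block $j$ is the point of $[-2,2]$ nearest to $u/\rho_j$. Then $G=\{\nabla f\}$ is bounded by $2\sqrt n$, has complexity $O(n)$, and equals $(w_j/\rho_j)_j$ within distance $\eta$ of the curve.

Since $|p-\sqrt2\,q| \ge 1/(p+\sqrt2\,q)$ for positive integers $p$ and $q$, there is an absolute constant $c \in (0,1)$ such that the increment $d_j$ of $w_j$ over any interval $J$ of length $\tau$ satisfies
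\[
|d_j| ~\ge~ c\rho_j \min\{ \tau/\rho_j,\, \rho_j/\tau \}.
\]
If $\tau \ge \eta$, then $\nu^{-3} \le \tau/\rho_j \le \nu$ for some $j$. Comparing the gradients at the two ends of the arc gives $2e(J) \ge |d_j|^2/\rho_j \ge c^2\nu^{-3}\tau$. If $\tau<\eta$, compare instead the gradients at one end and at its translate by $\eta d_m/|d_m|$, to get $2e(J) \ge \eta|d_m|/\rho_m \ge c\nu^{-3}\tau$. Every partition thus has $e(\mathcal P) \ge \frac12 c^2\eta^{3/n}$, and we let $\nu \to \infty$.
}
\end{exa}

We end with subgradient methods. We measure stationarity by
\[
\sigma_\delta(x) ~=~ \dist\big( 0,\, \conv G(x+\delta B) \big),
\]
which for $G=\partial f$ is Goldstein's measure \cite{Gol}.

\begin{cor}[Subgradient methods] \label{rates}
Let $G$ be a conservative field for $f$, bounded by $L$ and of complexity at most $D$. Fix a step size $\gamma>0$ and a point $x_0$ with $F=f(x_0)-\inf f$ finite. Consider iterates
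\[
x_{j+1} ~=~ x_j-\gamma(g_j+\xi_j), \qquad g_j \in \conv G(x_j).
\]
\begin{enumerate}
\item[{\rm (a)}] If every $\xi_j$ is zero and $\delta \ge \gamma L$, then for all $K \ge 1$,
\[
\frac1K \sum_{j<K} \sigma_{4\delta}(x_j)^2 ~\le~ \frac{2(F+L\delta)}{\gamma K} + D^{\poly}L^2 \Big(\frac{\gamma L}{\delta}\Big)^{1/n}.
\]
\item[{\rm (b)}] If $(\xi_j)$ is a martingale difference sequence with ${\bf E}|\xi_j|^2 \le L^2$, and $\delta=N\gamma L$ for an integer $N \ge 1$, then for all $K \ge 1$,
\[
\frac1K \sum_{j<K} {\bf E}\,\sigma_{2\delta}(x_{jN})^2 ~\le~ \frac{F}{\gamma NK} + D^{\poly}L^2 \Big(\frac{\gamma L}{\delta}\Big)^{1/(4n)}.
\]
\end{enumerate}
\end{cor}

\pf
Let $C$ be the constant in Theorem~\ref{robust}. Let $x(\cdot)$ start at $x_0$ and have velocity $-g_j$ on $[j\gamma,(j+1)\gamma]$. Suppose that $|x(t)-x_j| \le \eta \le \delta$ on each such interval within $[0,T]$. Take the partition $\mathcal P$ from Theorem~\ref{robust}, and put $\beta=C(\eta/\delta)^{1/(2n)}$. The average $\bar g_J$ of $-\dot x$ over $J \in \mathcal P$ lies in $\conv G(x(J)+\eta B)$, and the increment of $x$ over $J$ is $-|J|\bar g_J$. Hence
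\begin{equation} \label{energy}
f(x(T))-f(x_0) ~\le~ -\sum_J |J|\,|\bar g_J|^2 + \beta L\Big( \delta+\sum_J |J|\,|\bar g_J| \Big).
\end{equation}

For (a), take $T=K\gamma$ and $\eta=\gamma L$. Since $\sigma_{4\delta} \le L$, we may assume $\beta \le 1$. Whenever $J$ meets $[j\gamma,(j+1)\gamma]$, we have $x(J)+\eta B \subset x_j+4\delta B$, so $|\bar g_J| \ge \sigma_{4\delta}(x_j)$. Using $2\beta L|\bar g_J| \le |\bar g_J|^2+\beta^2L^2$ in (\ref{energy}) now gives the result.

For (b), take $T=N\gamma$ and
\[
\eta ~=~ \gamma L + \gamma \max_{1 \le j \le N} |\xi_0+\cdots+\xi_{j-1}|.
\]
Doob's inequality gives ${\bf E}\,\eta \le 3\delta/\sqrt N$. The curve has length at most $\delta$, and $|x_N-x(T)| \le \eta$. If $\eta \le \delta$, then $|\bar g_J| \ge \sigma_{2\delta}(x_0)$ for all $J$, so (\ref{energy}) yields
\[
f(x_N)-f(x_0)+N\gamma\,\sigma_{2\delta}(x_0)^2 ~\le~ 2CL\delta(\eta/\delta)^{1/(2n)} + 3L\eta.
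\]
This also holds when $\eta>\delta$, since the left side is always at most $L(2\delta+\eta)$. By Jensen's inequality, the right side has expectation at most $D^{\poly}L\delta N^{-1/(4n)}$. Apply the same estimate to each of $K$ consecutive blocks of $N$ steps, sum, and divide by $\gamma NK$.
\finpf

With $\delta=K^{-1/(2n+3)}$ and $\gamma L=\delta^{2n+1}$, the bound in (a) has order $K^{-2/(2n+3)}$. For comparison, \cite[Corollary 2.4]{CS} bounds the mean square of Riemannian gradients on nearby strata by an unspecified constant times $K^{-2/(3R+8)}$, where $R+1 \le n+1$ counts the dimensions present in the stratification. That exponent is better when $R$ is small relative to $n$, and worse when $R=n$. Our constants, although very large, depend on the field only through $n$, $D$ and $L$. Example~\ref{sharp} concerns arbitrary curves, and we do not claim that the exponents in Corollary~\ref{rates} are optimal.

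\end{document}
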